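\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\conv}{\operatorname{conv}}

\title{\small\bf SHARP CONTINUITY ESTIMATES AND A MONOTONICITY CRITERION\\
FOR A GREEDY MAXIMIZATION PROBLEM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $F(t)$ be the greedy (lexicographic max-min) maximizer of a vector $a$
subject to $a_i\le t$ and $\sum_{i\in G_j}h_i(a_i)\le t$. The sets $G_j$
describe a resource sharing network, and the $h_i$ are continuous,
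nondecreasing, unbounded functions which leave zero at a nonpositive point.
Kruk proved that $F$ is continuous if all the $h_i$ are strictly increasing on
their supports. Without this assumption, we show that
$F_i(t)=\min\{t,h_i^{-1}(M_i(t))\}$, where $M_i$ is Lipschitz with a constant
depending only on the network. We find the best such constant for every network
and every coordinate. It follows that $F_i$ is continuous as soon as the single
function $h_i$ is strictly increasing on its support. We also characterize the
networks in which $F$ is nondecreasing for all choices of the $h_i$. Finally,
we show that monotonicity near zero can fail for $h_i$ which are smooth, with
positive derivatives, on their supports.
\end{abstract}

\section{Introduction}

Since the work of Doytchinov, Lehoczky and Shreve \cite{DLS}, the asymptotic
analysis of Earliest Deadline First (EDF) systems has relied on frontiers,
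which separate the deadlines already served from those still waiting. For
networks with resource sharing, Kruk \cite{K17,K21} proposed locally edge
minimal fluid models as the macroscopic version of EDF. Their frontiers are
described by a mapping $F$, whose value at time $t$ is found by maximizing the
smallest coordinate of a vector, then the next smallest, and so on. The
constraints involve the network topology and, for each route $i$, the
distribution function $h_i$ of the deadlines of its workload.

The regularity of $F$ was studied by Kruk \cite{K}. His main theorem
\cite[Theorem 4.2]{K} says that $F$ is continuous if every $h_i$ is strictly
increasing on its support. He deduced that $F$ is Lipschitz if every $h_i$ is
bi-Lipschitz there \cite[Theorem 5.4]{K}, and he showed that $F$ need not be
monotone. In \cite[Section 6]{K} he asked what happens without strict
monotonicity, whether $F$ is monotone for linear and tree networks, and whether
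it is monotone near zero for Lipschitz data.

In this paper we replace the continuity theorem by a sharp estimate which does
not need strict monotonicity, and we use it to answer these three questions.
The estimate concerns the masses lying below the frontiers. Once the constraint
$a_i\le t$ is set aside, these masses are Lipschitz in time, however irregular
the continuous functions $h_i$ may be. Their difference quotients lie in a
polytope determined by the topology alone. To prove this, we join any two
solutions by a path of static priority allocations. This path is piecewise
affine, so there is no need to follow the changes of the active constraints in
the original problem. The results are summarized in Section \ref{ss.over}.

\subsection{Notation}

We write $a\vee b$, $a\wedge b$ for the maximum and minimum, $a^+=a\vee0$ and
$\R_+=[0,\infty)$. For vectors, these operations and all inequalities are
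componentwise, $\|\cdot\|$ is the maximum norm and $\one=(1,\dots,1)$. The
convex hull of a set $V$ is $\conv V$. The Fibonacci numbers are $\phi_0=0$,
$\phi_1=1$, $\phi_{n+1}=\phi_n+\phi_{n-1}$. A family of sets is \emph{laminar}
if any two of its members are disjoint or nested.

\section{The mapping $F$}

\subsection{The ordering and the mapping definition}

For $a,b\in\R^I$, write $b\preceq a$ if either $a=b$, or
\[
\{i:a_i=x\}\subsetneq\{i:b_i=x\}
\]
at the smallest $x$ for which these two sets differ. This is the partial
ordering of \cite[Definition 2.1]{K}, with the recursion unwound.

Let ${\bf I}=\{1,\dots,I\}$ and ${\bf J}=\{1,\dots,J\}$. A \emph{network} is a
family of distinct nonempty sets $G_j$, $j\in{\bf J}$, with union ${\bf I}$.
Its incidence matrix $R$ is given by $(Ry)_j=\sum_{i\in G_j}y_i$. Let $\cH$ be
the set of families $h=(h_i)_{i\in{\bf I}}$ of continuous, nondecreasing,
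unbounded functions $h_i:\R\to\R_+$ such that
\[
x_i^*:=\sup\{x:h_i(x)=0\}\in(-\infty,0].
\]
These are the standing assumptions of \cite{K}. We call $h$ \emph{linear} if
$h_i(x)=\rho_i(x-x_i^*)^+$ with $\rho_i>0$ for all $i$. Put
$h(a)=(h_i(a_i))_{i\in{\bf I}}$,
$\|h-\tilde h\|=\max_i\sup_x|h_i(x)-\tilde h_i(x)|$ and
\[
h_i^{-1}(y)=\max\{x:h_i(x)\le y\},\qquad y\ge0 .
\]
The function $h_i^{-1}$ is strictly increasing and right-continuous, and
$h_i(h_i^{-1}(y))=y$. For $c\in\R_+^J$ and $\tau\in[0,\infty]$, let
\[
A(c,\tau)=\{a\in\R^I:\ a_i\le\tau \text{ for all } i,\ \ Rh(a)\le c\}.
\]

\begin{definition}[\cite{K}]
For $t\ge0$, $F(t)$ is the maximal element of $A(t\one,t)$ with respect to
$\preceq$.
\end{definition}

By Lemma \ref{l.block} below, this set has a greatest element, so $F$ is well
defined.

\subsection{Motivation: resource sharing and max-min fairness}

The elements of ${\bf I}$ are routes, those of ${\bf J}$ are resources, and
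route $i$ needs all the resources in $S_i=\{j:i\in G_j\}$ at once. The number
$h_i(x)$ is the amount of work on route $i$ with deadline at most $x$, and each
resource can do $t$ units of work by time $t$. We say that $y\in\R^I$
\emph{saturates} $j$ if $(Ry)_j$ equals the capacity of $j$. The network has
\emph{local traffic} if for every $j$ there is a route $i$ with $S_i=\{j\}$.

For $h_i(x)=x^+$, maximization over $A(c,\infty)$ gives the max-min fair
allocation of Bertsekas and Gallager \cite[Section 6.5]{BG}. General $h_i$
correspond to the utility max-min fairness of Cao and Zegura \cite{CZ}. The
sensitivity of the ordinary max-min fair allocation has been studied before.
Afek, Mansour and Ostfeld \cite{AMO} showed that adding a session of rate
$\delta$ to a network with $n$ sessions can change another rate by
$\Omega(2^{n/2}\delta)$, and changes it by at most $O(2^n\delta)$. Ros-Giralt
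et al.\ \cite{RG} compute and bound one-sided derivatives of this allocation by
passing a perturbation from one bottleneck to the next. The chains of Section
\ref{ss.chains} express the same mechanism. In these works the allocation is
piecewise linear in the capacities, while here it need not be. Abernethy,
Schapire and Syed \cite{ASS} prove a different, qualitative kind of stability,
under inexact optimization over a fixed polytope.

\subsection{Overview of the main results}\label{ss.over}

In Section \ref{s.con} we write $F_i(t)=t\wedge h_i^{-1}(M_i(t))$ and attach to
each network a finite set $V$ of integer vectors. Our main result, Theorem
\ref{t.main}, says that for every $h\in\cH$ the difference quotients of $M$ lie
in $\conv V$. Moreover, $L_i=\max_{v\in V}|v_i|$ is the smallest Lipschitz
constant of $M_i$ valid for all $h\in\cH$. Its largest value over networks with
$J\ge2$ resources is $\phi_{J-1}$. Corollary \ref{c.cont} contains Theorems 4.2
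and 5.4 of \cite{K} under weaker hypotheses, and gives a necessary and
sufficient condition for a discontinuity of $F_i$. Theorem \ref{t.stab} allows
the capacities and the functions $h_i$ to vary as well.

Theorem \ref{t.mono} characterizes the networks in which $F$ is nondecreasing
for all $h\in\cH$. In every other network, monotonicity fails arbitrarily close
to zero for some bi-Lipschitz data. Section \ref{ss.local} gives a
counterexample to the local monotonicity statement for $C^1$ data in
\cite[Section 5.3]{K}, and two conditions under which its conclusion holds.

\section{The mapping construction}\label{s.con}

\subsection{Construction}

We adapt the bottleneck criterion and the filling algorithm of \cite{BG}. The
algorithm is essentially that of \cite[Section 3.1]{K}. Call $a\in A(c,\tau)$
\emph{blocked} if, for every $i$ with $a_i<\tau$,
\begin{itemize}
\item[(B1)] $a_i=h_i^{-1}(h_i(a_i))$;
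\item[(B2)] there is $j\in S_i$ such that $(Rh(a))_j=c_j$ and
$h_k(a_k)\le h_k(a_i)$ for all $k\in G_j$.
\end{itemize}

\begin{lemma}\label{l.block}
Let $h\in\cH$. The set $A(c,\tau)$ contains exactly one blocked vector, and
this vector is its greatest element. If $U(h,c)$ denotes the blocked vector of
$A(c,\infty)$, then that of $A(c,\tau)$ is $U(h,c)\wedge\tau\one$.
\end{lemma}

\begin{proof}
Let $a$ be blocked and let $b\in A(c,\tau)$, $b\ne a$. Put
$x=\min\{a_i\wedge b_i:a_i\ne b_i\}$. Suppose that $a_i=x<b_i$ for some $i$.
Then $h_i(b_i)>h_i(a_i)$ by (B1). The resource $j$ in (B2) is saturated, so
some $k\in G_j$ has $h_k(b_k)<h_k(a_k)\le h_k(x)$. Thus $b_k<a_k$ and $b_k<x$,
contrary to the choice of $x$. Hence $a_i>x$ whenever $a_i\ne b_i$. The level
sets of $a$ and $b$ therefore agree below $x$, and
$\{i:a_i=x\}\subsetneq\{i:b_i=x\}$. So $b\preceq a$. This also proves
uniqueness.

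For existence when $\tau=\infty$, start with all routes free and at the common
level $\ell_i=\min_kx_k^*$. Raise the common level of the free routes as far as
the constraint $Rh(\ell)\le c$ allows. The level reached is finite, and by
continuity some resource $j$ used by a free route is then saturated. Fix the
free routes of $G_j$ at this level, and repeat until no route is free. At the
end, each $i$ has a saturated $j\in S_i$ with $\ell_k\le\ell_i$ for all
$k\in G_j$. Put $a_i=h_i^{-1}(h_i(\ell_i))\ge\ell_i$. Then $h(a)=h(\ell)$ and
$a$ is blocked.

Finally, let $a=U(h,c)$, $a_i<\tau$, and take $j$ from (B2). For $k\in G_j$ we
have $h_k(a_k)\le h_k(a_i)\le h_k(\tau)$, so $h_k(a_k\wedge\tau)=h_k(a_k)$.
Hence $a\wedge\tau\one$ is blocked in $A(c,\tau)$.
\end{proof}

Define the vectors of masses
\[
Y(h,c)=h(U(h,c)),\qquad M(t)=Y(h,t\one).
\]
Then $0\le M_i(t)\le t$ and, by Lemma \ref{l.block} and (B1),
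\begin{equation}\label{e.rep}
F_i(t)=t\wedge h_i^{-1}(M_i(t)),\qquad t\ge0,\ i\in{\bf I}.
\end{equation}

\subsection{Chains}\label{ss.chains}

A \emph{chain} is a sequence $\sigma=((i_1,j_1),\dots,(i_n,j_n))$, $n\ge0$,
such that
\[
i_p\in G_{j_p}\quad\text{and}\quad i_q\notin G_{j_p}\ \text{ for } q>p .
\]
Its routes are distinct, and so are its resources. Hence $n\le N:=I\wedge J$.
The submatrix $(R_{j_pi_q})_{p,q}$ is lower triangular with unit diagonal. So
for $b\in\R^J$ there is a unique vector $v=v^\sigma(b)\in\R^I$ which vanishes
off $\{i_1,\dots,i_n\}$ and satisfies $(Rv)_{j_p}=b_{j_p}$ for all $p$. It is
given by
\begin{equation}\label{e.rec}
v_{i_p}=b_{j_p}-\sum_{q<p:\ i_q\in G_{j_p}}v_{i_q},\qquad p=1,\dots,n.
\end{equation}

\begin{definition}\label{d.adm}
A chain $\sigma$ is \emph{admissible} if there is $y\in\R_+^I$, called a
\emph{witness}, such that
\begin{itemize}
\item[(i)] $Ry\le\one$, and $y_{i_p}>0$, $(Ry)_{j_p}=1$ for all $p$;
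\item[(ii)] $(Rv^\sigma(\one))_j\le1$ for every $j$ with $(Ry)_j=1$.
\end{itemize}
We put
\begin{gather*}
V=\{v^\sigma(\one):\sigma\text{ is an admissible chain}\},\qquad
L_i=\max_{v\in V}|v_i|,\\
K=\max\{\|v^\sigma(b)\|:\ \sigma\text{ is a chain},\ \|b\|\le1\}.
\end{gather*}
\end{definition}

These objects depend only on the network. The empty chain is admissible, with
witness $0$. A chain $((i,j))$ is admissible, with the $i$-th unit vector as a
witness. Hence $1\le L_i\le K$.

Fibonacci bounds for inverses of triangular $(0,1)$ matrices are known; see
Farber and Berman \cite{FB} and Alt{\i}n{\i}\c{s}{\i}k et al.\ \cite{AKYD}. We
need the following form, whose short proof is given in the Appendix.

\begin{lemma}\label{l.fib}
Let $v=v^\sigma(b)$. If $\|b\|\le1$, then $|v_{i_p}|\le\phi_{p+1}$. If
$0\le b\le\one$, then $|v_{i_p}|\le\phi_p$. If $b=\one$, then $v_{i_1}=1$ and
$|v_{i_p}|\le\phi_{p-1}$ for $p\ge2$.
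\end{lemma}

\subsection{Examples}

\begin{example}\label{ex.local}
Under local traffic every chain is admissible. Give mass $1/(n+1)$ to each
route of the chain, so that all loads are below $1$. Then add mass to a local
route of each $j_p$ until $j_p$ has load $1$. Only $j_1,\dots,j_n$ are
saturated, so the resulting vector is a witness.
\end{example}

\begin{example}\label{ex.fib}
Let $J\ge2$ and $I=2J$. Put $z_1=1$, $z_p=(-1)^p\phi_{p-1}$ for $p\ge2$, and
\[
G_p=\{p,J+p\}\cup\{q<p:z_qz_p<0\},\qquad p=1,\dots,J.
\]
The chain $\sigma=((1,1),\dots,(J,J))$ is admissible by Example
\ref{ex.local}. We have $\phi_2+\phi_4+\dots+\phi_{p-2}=\phi_{p-1}-1$ for even
$p$, and $\phi_1+\phi_3+\dots+\phi_{p-2}=\phi_{p-1}$ for odd $p\ge3$. Therefore
$z$ solves \eqref{e.rec} with $b=\one$, and $L_J\ge\phi_{J-1}$.
\end{example}

Such growth is impossible if $R$ is totally unimodular, for example if the
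routes are intervals of a line. Cramer's rule then gives $L_i\le K\le N$.

\section{Continuity}

We begin by comparing two ways in which the hypotheses of Kruk's theorem may
fail.

\begin{example}\label{ex.jump}
Let $I=2$, $J=1$, $G_1=\{1,2\}$ and $h_2(x)=(x+3)^+$.

First let $h_1(x)=(h_2(x)\wedge1)+(x+1)^+$, which is constant on $[-2,-1]$.
Then $M(t)=(t/2,t/2)$ on $[0,2]$ and $M(t)=(1,t-1)$ on $[2,3]$. At $t=2$ the
coordinate $F_1$ jumps from $-2$ to $-1$, but $M$ and $F_2$ are continuous.

Next let $h_1(x)=0$ for $x\le-3$ and $h_1(x)=x+4$ for $x>-3$, so that
$h\notin\cH$. The greatest element of $A(t\one,t)$ is $(-3,t-3)$ for $t\le1$.
For $t>1$ both of its coordinates equal $(t-1)/2-3$. Now $F_2$ jumps, although
$h_2$ is unchanged.
\end{example}

Thus continuity of the data cannot be dropped. The first case, however, is
typical of all $h\in\cH$.

\begin{theorem}\label{t.main}
Fix a network and let $M$ be the function in the representation
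\eqref{e.rep}.
\begin{itemize}
\item[(i)] For every $h\in\cH$ and $0\le s<t$,
\[
\frac{M(t)-M(s)}{t-s}\in\conv V .
\]
In particular, $|M_i(t)-M_i(s)|\le L_i(t-s)$ for every $i\in{\bf I}$.
\item[(ii)] Let $v\in V$ and $v_i\ne0$. There are $\delta>0$ and $h\in\cH$,
with $h_i(x)=(x-x_i^*)^+$, for which $M_i$ and $F_i$ are affine with slope
$v_i$ on $[1,1+\delta]$. There are also linear families, with the same $h_i$,
for which the difference quotients of $M_i$ and $F_i$ over $[1,1+\delta]$ are
arbitrarily close to $v_i$. Hence $L_i$ cannot be lowered, even for linear $h$.
\item[(iii)] $L_i\le1\vee\phi_{N-1}$, where $N=I\wedge J$. For every $J\ge2$
there is a network with $J$ resources in which $\max_iL_i=\phi_{J-1}$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{c.cont}
Let $h\in\cH$ and fix $i\in{\bf I}$.
\begin{itemize}
\item[(a)] The function $t\mapsto h_i(F_i(t))$ is continuous.
\item[(b)] If $h_i$ is strictly increasing on $[x_i^*,\infty)$, then $F_i$ is
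continuous. If $\omega$ is the modulus of continuity of $h_i^{-1}$ on $[0,T]$,
then
\[
|F_i(t)-F_i(s)|\le|t-s|\vee\omega(L_i|t-s|),\qquad s,t\in[0,T].
\]
\item[(c)] If $h_i(x')-h_i(x)\ge\gamma(x'-x)$ for all $x_i^*\le x\le x'$, where
$\gamma>0$, then $F_i$ is Lipschitz with constant $1\vee(L_i/\gamma)$.
\item[(d)] In general, $F_i$ is upper semicontinuous. It is discontinuous at
$t$ if and only if $h_i(x)=M_i(t)$ for some $x<F_i(t)$ and $t$ is not a point
of local minimum of $M_i$.
\end{itemize}
\end{corollary}

Unlike Theorems 4.2 and 5.4 of \cite{K}, parts (b) and (c) put no additional
condition on $h_k$ for $k\ne i$. Part (c) also needs no upper Lipschitz bound
on $h_i$. Our next result allows all the data to vary.

\begin{theorem}\label{t.stab}
For $h^0,h^1\in\cH$ and $c^0,c^1\in\R_+^J$,
\[
\|Y(h^1,c^1)-Y(h^0,c^0)\|\le K\|c^1-c^0\|+(1+KI)\|h^1-h^0\| .
\]
For every network, the coefficient $K$ of $\|c^1-c^0\|$ is the best possible,
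and $K\le\phi_{N+1}$.
\end{theorem}

The upper bounds come from the following comparison of two solutions.

\begin{lemma}\label{l.comp}
For $l=0,1$, let $h^l\in\cH$, $c^l\in\R_+^J$ and $a^l=U(h^l,c^l)$. Put
$m=a^0\wedge a^1$ and $e=h^1(m)-h^0(m)$. Then
\begin{equation}\label{e.comp}
Y(h^1,c^1)-Y(h^0,c^0)-e\in
\conv\{v^\sigma(c^1-c^0-Re):\ \sigma\text{ is a chain}\}.
\end{equation}
If $h^0=h^1$, $c^0=s\one$ and $c^1=t\one$ with $0\le s<t$, then \eqref{e.comp}
holds with admissible chains only.
\end{lemma}

\begin{proof}
Number the routes so that $m_1\le\dots\le m_I$. For $l=0,1$, put
\[
\xi^l=h^l(a^l)-h^l(m),\qquad r^l=c^l-Rh^l(m).
\]
Then $\xi^l\ge0$ and $R\xi^l\le r^l$, so $r^l\ge0$. The left-hand side of
\eqref{e.comp} is $\xi^1-\xi^0$, and $r^1-r^0=c^1-c^0-Re$.

We first observe that
\begin{equation}\label{e.key}
\xi_i^{1-l}>0\quad\Longrightarrow\quad \xi^l_i=0\ \text{ and }
\sum_{k\in G_j,\,k<i}\xi_k^l=r_j^l\ \text{ for some } j\in S_i .
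\end{equation}
Indeed, $\xi_i^{1-l}>0$ forces $m_i=a_i^l$. Let $j$ be given by (B2) for $a^l$
and $i$, so that $(R\xi^l)_j=r_j^l$. For $k\in G_j$ with $k\ge i$, we have
$h^l_k(a^l_k)\le h^l_k(m_i)\le h^l_k(m_k)$. Thus $\xi_k^l=0$ for these $k$,
which proves \eqref{e.key}.

For $\theta\in[0,1]$, let $r(\theta)=(1-\theta)r^0+\theta r^1$ and define,
successively for $i=1,\dots,I$,
\begin{equation}\label{e.prio}
\xi_i(\theta)=(\xi_i^0+\xi_i^1)\wedge\min_{j\in S_i}
\Big(r_j(\theta)-\sum_{k\in G_j,\,k<i}\xi_k(\theta)\Big).
\end{equation}
This is the static priority allocation of the capacities $r(\theta)$ to routes
with demands $\xi^0+\xi^1$. Induction on $i$ gives
\begin{equation}\label{e.feas}
\xi(\theta)\ge0,\qquad R\xi(\theta)\le r(\theta).
\end{equation}

We claim that $\xi(l)=\xi^l$ for $l=0,1$. Suppose that $\xi_k(l)=\xi_k^l$ for
$k<i$. At $\theta=l$, every term of the minimum in \eqref{e.prio} is then at
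least $\xi_i^l$, because $R\xi^l\le r^l$. If $\xi_i^{1-l}=0$, the first term
equals $\xi_i^l$. Otherwise, \eqref{e.key} provides a term equal to
$0=\xi_i^l$. The claim follows.

By induction on $i$, all the terms in \eqref{e.prio} are continuous and
piecewise affine in $\theta$, with finitely many pieces. Divide $[0,1]$ into
finitely many nondegenerate intervals, on each of which every $\xi_i$ is affine
and equals one fixed term of its minimum. Consider one such interval $\Delta$.
Let $i_1<\dots<i_n$ be the routes for which $\xi_i$ is not constant on
$\Delta$. The first term in \eqref{e.prio} is constant, so for each $p$ there
is $j_p\in S_{i_p}$ with
\[
\sum_{k\in G_{j_p},\,k\le i_p}\xi_k(\theta)=r_{j_p}(\theta),\qquad
\theta\in\Delta .
\]
By \eqref{e.feas}, $\xi_k$ vanishes on $\Delta$ for all $k\in G_{j_p}$ with
$k>i_p$. Consequently $\sigma=((i_p,j_p))_{p\le n}$ is a chain, and
$(R\xi)_{j_p}=r_{j_p}$ on $\Delta$. Differentiating, we get
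\[
\xi'(\theta)=v^\sigma(r^1-r^0)\quad\text{in the interior of }\Delta .
\]
Integration over $[0,1]$ yields \eqref{e.comp}.

In the case of the last assertion, $e=0$ and $\xi'=(t-s)v^\sigma(\one)$ in the
interior of $\Delta$. Take an interior point $\theta$ of $\Delta$ and put
\[
y=\frac{h^0(m)+\xi(\theta)}{(1-\theta)s+\theta t}.
\]
Then $y\ge0$, $Ry\le\one$ and $(Ry)_{j_p}=1$ for all $p$. A nonnegative affine
function on $\Delta$ which vanishes at $\theta$ vanishes identically. Applied
to $\xi_{i_p}$, this shows that $y_{i_p}>0$. Applied to $r_j-(R\xi)_j$, it
shows that $(Rv^\sigma(\one))_j=1$ whenever $(Ry)_j=1$. So $y$ is a witness for
$\sigma$.
\end{proof}

For the lower bounds we need to realize a given chain by suitable data. The
construction is given in the Appendix.

\begin{lemma}\label{l.real}
Let $((i_p,j_p))_{p\le n}$ be a nonempty chain, $w\in\R_+^I$, $T>0$ and
$\epsilon>0$. Put $x_p=-(n+1-p)T$. There are $h\in\cH$ and a linear
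$\tilde h\in\cH$ with $\|h-\tilde h\|\le\epsilon$ and
$h_{i_p}(x)=\tilde h_{i_p}(x)=(x-x_p)^+$, having the following property. If
$y\in\R_+^I$ agrees with $w$ off the chain, $Ry\le c$ and
$(Ry)_{j_p}=c_{j_p}<T$ for all $p$, then $Y_{i_p}(h,c)=y_{i_p}$ for all $p$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t.stab}]
Since $\|Re\|\le I\|e\|$, Lemma \ref{l.comp} gives
\begin{equation}\label{e.stab}
\|Y(h^1,c^1)-Y(h^0,c^0)\|\le K\|c^1-c^0\|+(1+KI)\|e\|,
\end{equation}
and $\|e\|\le\|h^1-h^0\|$. The bound on $K$ follows from Lemma \ref{l.fib}.

Choose $\sigma$ and $b$ with $\|b\|=1$ and $\|v^\sigma(b)\|=K$. Let $y$ be the
indicator vector of the routes of $\sigma$. Put $c_j=(Ry)_j$ for the resources
of $\sigma$, and $c_j=(Ry)_j+1$ for the others. Take $h$ from Lemma
\ref{l.real} with $w=0$ and $T=N+1$. For small $\delta>0$, the lemma applies to
both $(y,c)$ and $(y+\delta v^\sigma(b),c+\delta b)$. Hence
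$\|Y(h,c+\delta b)-Y(h,c)\|\ge K\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.main}]
Part (i) is the last assertion of Lemma \ref{l.comp}. Part (iii) follows from
Lemma \ref{l.fib} and Example \ref{ex.fib}.

For (ii), let $v=v^\sigma(\one)$, where $\sigma$ has a witness $y$. Since
$v_i\ne0$, we have $i=i_p$ for some $p$. By Definition \ref{d.adm}, there is
$\delta\in(0,1)$ such that, for $1\le t\le1+\delta$, the vector
$y(t)=y+(t-1)v$ is nonnegative and satisfies $Ry(t)\le t\one$, with equality at
the resources of $\sigma$. Take $h$ and $\tilde h$ from Lemma \ref{l.real} with
$w=y$ and $T=2$. For $h$ we obtain $M_i(t)=y_i+(t-1)v_i$ on $[1,1+\delta]$. By
Theorem \ref{t.stab}, replacing $h$ with $\tilde h$ changes $M_i$ by at most
$(1+KI)\epsilon$, and $\epsilon$ is arbitrary. For both families and $t<2$ we
have $x_p+M_i(t)<0$, so $F_i(t)=x_p+M_i(t)$ by \eqref{e.rep}.
\end{proof}

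\begin{proof}[Proof of Corollary \ref{c.cont}]
By \eqref{e.rep}, $h_i(F_i(t))=h_i(t)\wedge M_i(t)$, which gives (a). The
function $h_i^{-1}$ is continuous in case (b), and Lipschitz with constant
$1/\gamma$ in case (c). Both parts now follow from \eqref{e.rep} and Theorem
\ref{t.main}(i), since $0\le M_i(t)\le t$.

The function $h_i^{-1}$ is upper semicontinuous and $M_i$ is continuous, so
$F_i$ is upper semicontinuous. Thus $F_i$ is discontinuous at $t$ if and only
if there are $x<F_i(t)$ and $t_n\to t$ with $F_i(t_n)<x$. As $x<t$, for large
$n$ the last inequality is equivalent to $M_i(t_n)<h_i(x)$. Now
$h_i(x)\le M_i(t)$ and $M_i$ is continuous. So such a sequence exists if and
only if $h_i(x)=M_i(t)$ and $t$ is not a point of local minimum of $M_i$.
\end{proof}

\begin{remark}
Lemma \ref{l.comp} also determines the worst case in the problem of \cite{AMO},
with routes taken to be arbitrary sets of resources. Let $h_i(x)=x^+$ for all
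$i$, and add to $n$ routes a new one, whose max-min fair rate turns out to be
$\delta$. The new rates of the old routes form a blocked vector for the
capacities reduced by $\delta$ along the new route. By Lemmas \ref{l.comp} and
\ref{l.fib}, each rate changes by at most $\phi_n\delta$.

This bound is attained. Let $G_p=\{p\}\cup\{q<p:p-q\text{ is odd}\}$ and
$c=Ry$, where $y_p=p$. Then $y$ is blocked. Let the new route use the
odd-numbered resources and a private resource of small capacity $\delta$. The
rates $y_p+(-1)^p\phi_p\delta$, together with the rate $\delta$ of the new
route, saturate all the resources and form a blocked vector.
\end{remark}

\section{Monotonicity}

\subsection{Global monotonicity}

A \emph{fork} is a chain of length three in which $i_1\notin G_{j_2}$ and
$i_1,i_2\in G_{j_3}$. By \eqref{e.rec}, the entries of $v^\sigma(\one)$ on a
fork are $1,1,-1$. The counterexample in \cite[Example 5.5]{K} contains a fork.
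We show that admissible forks are the only obstruction to monotonicity.

\begin{theorem}\label{t.mono}
For any network, the following conditions are equivalent.
\begin{itemize}
\item[(a)] $F$ is nondecreasing on $[0,\infty)$ for every $h\in\cH$.
\item[(b)] $F$ is nondecreasing on $[0,\infty)$ for every linear $h\in\cH$.
\item[(c)] $F$ is nondecreasing in some neighbourhood of zero for every
$h\in\cH$ such that $x_1^*=\dots=x_I^*$ and each $h_i$ is bi-Lipschitz on
$[x_i^*,\infty)$.
\item[(d)] $V\subseteq\R_+^I$.
\item[(e)] No fork is admissible.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{t.main}(i) and \eqref{e.rep}, (d) implies (a). Clearly (a)
implies (b) and (c). By Theorem \ref{t.main}(ii), (b) implies (d), and (d)
obviously implies (e). Two implications remain.

\emph{(e) implies (d).} Let $\sigma$ be a chain with witness $y$, and suppose
that $v=v^\sigma(\one)$ has a negative entry. Let $p$ be the first index with
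$v_{i_p}<0$. By \eqref{e.rec}, all the earlier entries are $0$ or $1$. Hence
there are $q<r<p$ with $v_{i_q}=v_{i_r}=1$ and $i_q,i_r\in G_{j_p}$. Since
$v_{i_r}=1$, \eqref{e.rec} also gives $i_q\notin G_{j_r}$. So the pairs with
indices $q,r,p$ form a fork.

Let $\tilde y$ be obtained from $y$ by setting the coordinates
$i_{p+1},\dots,i_n$ to zero. These routes do not use $j_1,\dots,j_p$, so
$\tilde y$ satisfies Definition \ref{d.adm}(i) for the fork. Condition (ii) can
fail only at a resource $j$ with $(R\tilde y)_j=1$, $i_q,i_r\in G_j$ and
$i_p\notin G_j$. Such a resource is saturated by $y$. It is used by none of
$i_{p+1},\dots,i_n$, because $y$ is positive on these routes. But then
$(Rv)_j\ge2$, although $y$ is a witness for $\sigma$. This contradiction shows
that the fork is admissible.

\emph{(c) implies (b).} Suppose that (b) fails for a linear family $h^0$. By
\eqref{e.rep}, for this family
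\begin{equation}\label{e.dec}
M_i(t)<M_i(s)\quad\text{for some } i \text{ and some } 0<s<t .
\end{equation}
We repeat this decrease on a geometric sequence of scales. Choose $x^*<0$ at
which all the $h_k^0$ vanish. For $\epsilon>0$, put
$g_k(u)=h_k^0(x^*+u)+\epsilon u^+$, and choose $D>0$ with $g_k(D)>t$ for all
$k$. For small $\lambda\in(0,1)$ we have
\[
\lambda g_k(D)<\epsilon\sqrt\lambda D\le g_k(\sqrt\lambda D),\qquad k\in{\bf I}.
\]
Let $\hat g_k=g_k$ outside $(0,\sqrt\lambda D)$. Put
$\hat g_k(\lambda D)=\lambda g_k(D)$, let $\hat g_k$ be affine on
$[\lambda D,\sqrt\lambda D]$, and extend it to $(0,\lambda D)$ by
\begin{equation}\label{e.self}
\hat g_k(\lambda u)=\lambda\hat g_k(u),\qquad 0\le u\le D .
\end{equation}
The function $\hat g_k$ is continuous, and its slopes on $(0,\infty)$ take
finitely many values, all positive. So it is bi-Lipschitz on $\R_+$. Also
$\sup|\hat g_k-g_k|\le g_k(\sqrt\lambda D)$.

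Let $h_k(x)=\hat g_k(x-x^*)$. We compare $h$ with $h^0$ by \eqref{e.stab}, at
the capacities $s\one$ and $t\one$. Only the values of $h_k-h_k^0$ to the left
of the fixed number $U_k(h^0,s\one)\vee U_k(h^0,t\one)$ enter $e$. Hence
\eqref{e.dec} holds for $h$ if first $\epsilon$, and then $\lambda$, is small
enough.

For $0\le r\le t$, write $U(h,r\one)=x^*\one+u(r)$. Then $u(r)\in[0,D)^I$, and
$u_i(t)<u_i(s)$ by \eqref{e.dec}. By \eqref{e.self}, the vector
$x^*\one+\lambda u(r)$ is blocked in $A(\lambda r\one,\infty)$. Therefore
$u(\lambda^nr)=\lambda^nu(r)$ for all $n$. As $x^*<0$, for all large $n$ we get
\[
F_i(\lambda^nt)=x^*+\lambda^nu_i(t)<x^*+\lambda^nu_i(s)=F_i(\lambda^ns),
\]
so (c) fails.
\end{proof}

\begin{remark}
Condition (e) can be tested in polynomial time. There are at most $(IJ)^3$
forks. For each of them, maximize $\epsilon$ subject to $y\ge0$, $Ry\le\one$,
$y_{i_p}\ge\epsilon$ and $(Ry)_{j_p}=1$ for $p=1,2,3$, and
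$(Ry)_j\le1-\epsilon$ for $j\in(S_{i_1}\cap S_{i_2})\setminus S_{i_3}$. The
fork is admissible if and only if this linear program is feasible and has a
positive value.
\end{remark}

\begin{corollary}\label{c.top}
\begin{itemize}
\item[(i)] In a network with local traffic, $F$ is nondecreasing for every
$h\in\cH$ if and only if the family $\{S_i\}$ is laminar.
\item[(ii)] If $|G_j|\le2$ for all $j$, or if the family $\{G_j\}$ is laminar,
then $F$ is nondecreasing for every $h\in\cH$.
\end{itemize}
\end{corollary}

\begin{proof}
In a fork, $j_1\in S_{i_1}\setminus S_{i_2}$, $j_2\in S_{i_2}\setminus S_{i_1}$
and $j_3\in S_{i_1}\cap S_{i_2}$, so $\{S_i\}$ is not laminar. Conversely, if
$\{S_i\}$ is not laminar, we can choose $i_1,i_2,j_1,j_2,j_3$ with these
properties. A local route of $j_3$ completes them to a fork, which is
admissible by Example \ref{ex.local}. This proves (i).

A fork requires $|G_{j_3}|\ge3$. If $\{G_j\}$ is laminar, every fork has
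$G_{j_1}\subseteq G_{j_3}\setminus\{i_3\}$, and a witness would satisfy
$(Ry)_{j_3}\ge(Ry)_{j_1}+y_{i_3}>1$. This proves (ii).
\end{proof}

Part (ii) covers linear networks, where $G_j=\{1,j+1\}$, and rings, where
$G_j=\{j,j+1\}$ cyclically. It also covers tree networks in which all routes
lead to the root. With this meaning of a tree, it confirms the suggestion made
in \cite[Section 6]{K}. For arbitrary paths in a tree, monotonicity can fail,
by part (i).

\subsection{Local monotonicity for smooth data}\label{ss.local}

It is asserted in \cite[Section 5.3]{K} that $F$ is nondecreasing near zero
whenever $h_i\in C^1([x_i^*,\infty))$ and $h_i'(x_i^*)>0$ for all $i$. As
stated there, this is false, even for $C^\infty$ functions.

\begin{example}
Let $G_1=\{1,4\}$, $G_2=\{2,4\}$ and $G_3=\{1,2,3\}$. Put
$\psi(u)=e^{-1/u}\sin^2(1/u)$ for $u>0$ and $\psi(u)=0$ for $u\le0$. Then
$\psi\in C^\infty(\R)$, and $\psi'(u)\ge-u^{-2}e^{-1/u}\ge-4e^{-2}>-1$ for
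$u>0$. Let
\[
h_1(x)=h_2(x)=(x+2)^+,\quad h_3(x)=(x+1)^+,\quad h_4(x)=(x+2)^++\psi(x+2).
\]
Each $h_i$ is smooth, with positive derivative, on $[x_i^*,\infty)$. For
$0\le u\le1$ and $t=2u+\psi(u)$, consider
\[
a=(u-2,\ u-2,\ \psi(u)-1,\ u-2).
\]
The vector $h(a)=(u,u,\psi(u),u+\psi(u))$ saturates all three resources, and
$a_1=a_2=a_4\le a_3<0$. So $a$ is blocked in $A(t\one,t)$, and
$F_3(t)=\psi(u)-1$. Since $t$ is a strictly increasing function of $u$, the
function $F_3$ is not monotone in any neighbourhood of zero.
\end{example}

The argument of \cite{K} compares the problem with its linearization. In this
example route $3$ receives no mass in the linearized problem, so its behaviour
is decided by the error term. The next theorem gives two ways to recover the
conclusion. The first extends the linear case of \cite[Section 5.1]{K}. The
second is the special case of Kruk's assertion in which all $x_i^*$ coincide.

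\begin{theorem}
Let $h\in\cH$. In any network, $F$ is nondecreasing in a neighbourhood of zero
under either of the following conditions.
\begin{itemize}
\item[(i)] For some $\epsilon>0$, each $h_i$ agrees on $[x_i^*,x_i^*+\epsilon]$
with a function which is real analytic in a neighbourhood of this interval.
\item[(ii)] $x_1^*=\dots=x_I^*=:x^*$, and $h_i\in C^1([x^*,\infty))$ with
$h_i'(x^*)>0$ for all $i$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Each $h_i$ is strictly increasing on $[x_i^*,x_i^*+\epsilon]$. Fix
$0<T<\min_ih_i(x_i^*+\epsilon)$. For $t\le T$, the vector $a(t)=U(h,t\one)$
lies in $\prod_i[x_i^*,x_i^*+\epsilon)$. On this box (B1) always holds, and the
inequality $h_k(a_k)\le h_k(a_i)$ in (B2) means that $a_k\le a_i$ or
$a_k=x_k^*$. By Lemma \ref{l.block}, the graph of $a(\cdot)$ over $[0,T]$ is
thus a finite Boolean combination of sets given by analytic equations and
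inequalities on a compact box. Hence each $a_i(\cdot)$ is definable in the
o-minimal structure $\R_{\rm an}$.

The monotonicity theorem says that the domain of a definable function on an
interval splits into finitely many points and open intervals, on each of which
the function is monotone; see \cite[2.5 and 4.1]{DM}. So $a_i$ is monotone on
some $(0,T_i)$. Since $M_i(t)\le t$, we have $a_i(0+)=a_i(0)=x_i^*\le a_i(t)$.
Therefore $a_i$, and with it $F_i(t)=t\wedge a_i(t)$, is nondecreasing on
$[0,T_i)$.

(ii) Put $g_k(u)=h_k(x^*+u)$ and
$\eta(r)=\max_k\sup_{0\le u\le r}|g_k'(u)-g_k'(0)|$. There is $C$ such that,
for all small $s>0$ and all $i$,
\[
0\le U_i(h,s\one)-x^*\le Cs,\qquad M_i(s)\ge s/C .
\]
The first bound follows from $M_i(s)\le s$. For the second, (B2) gives
$s\le\sum_kh_k(a_i)\le Ch_i(a_i)$, where $a=U(h,s\one)$.

Let $0<s<t$ be small. Put $\kappa=t/s$ and
$\tilde h_k(x^*+u)=g_k(\kappa u)/\kappa$. Rescaling (B1) and (B2) shows that
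$Y(\tilde h,s\one)=M(t)/\kappa$. For $0\le u\le Cs$, subtracting the linear
part of $g_k$ gives
\[
|g_k(\kappa u)-\kappa g_k(u)|\le2(\kappa-1)u\,\eta(Ct)\le2C(t-s)\eta(Ct).
\]
Apply \eqref{e.stab} to $(h,s\one)$ and $(\tilde h,s\one)$. Since
$0\le m_k-x^*\le Cs$, we get
$|M_i(t)-\kappa M_i(s)|\le2C(1+KI)(t-s)\eta(Ct)$. Consequently
\[
\frac{M_i(t)-M_i(s)}{t-s}\ge\frac1C-2C(1+KI)\eta(Ct),
\]
which is positive for small $t$. Now use $M(0)=0$ and \eqref{e.rep}.
\end{proof}

\section{Further research directions}

The constant $L_i$ is a maximum over a set of chains which may be exponentially
large. We do not know whether it can be computed in polynomial time. Example
\ref{ex.jump} shows that our estimates fail if the $h_i$ have jumps, so an
extension to atoms calls for a different formulation, for example one in which
an atom may be served in part. Finally, we have considered only the mapping
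$F$. It would be interesting to see how far Corollary \ref{c.cont}(a) and
Theorem \ref{t.mono} allow the assumptions on the initial state in the fluid
models of \cite{K21} to be relaxed.

\section{Appendix: Proofs of Lemmas \ref{l.fib} and \ref{l.real}}

\begin{proof}[Proof of Lemma \ref{l.fib}]
Let $\beta=1$ in the first case and $\beta=0$ in the second, so that
$-\beta\le b_j\le1$. Put
\[
P_p=\beta+\sum_{q\le p}v_{i_q}^+,\qquad Q_p=1+\sum_{q\le p}(-v_{i_q})^+ .
\]
By \eqref{e.rec}, $-P_{p-1}\le v_{i_p}\le Q_{p-1}$. So at each step one of the
two numbers $P$, $Q$ is unchanged, and the other grows by at most the unchanged
one. Starting from $(P_0,Q_0)=(\beta,1)$, induction gives
\[
P_p\wedge Q_p\le\phi_{p+\beta},\qquad P_p\vee Q_p\le\phi_{p+\beta+1}.
\]
Hence $|v_{i_p}|\le\phi_{p+\beta}$. If $b=\one$, then $v_{i_1}=1$. Substituting
this value in \eqref{e.rec} leaves a system of the same form for
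$v_{i_2},\dots,v_{i_n}$, with right-hand sides in $\{0,1\}$. The second case
applies to it.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l.real}]
Let $\rho=\epsilon/(nT)$. For a route $i$ outside the chain, put
\[
\tilde h_i(x)=\big(w_i+\rho(x+nT)\big)^+,\qquad
h_i(x)=\big(w_i+\rho((x+nT)\wedge0)+\rho x^+\big)^+ .
\]
On the chain, use the functions given in the statement. Both families belong to
$\cH$, the family $\tilde h$ is linear, and
$\|h-\tilde h\|\le\rho nT=\epsilon$. Off the chain, $h_i=w_i$ on $[-nT,0]$.

Given $y$ and $c$ as in the statement, put $a_{i_p}=x_p+y_{i_p}$, and $a_i=0$
off the chain. Since $0\le y_{i_p}<T$, we have
$-nT\le a_{i_1}<\dots<a_{i_n}<0$. Also $h(a)=y$, so $a\in A(c,0)$. We check
that $a$ is blocked in this set. Only the routes $i_p$ need to be considered,
and (B1) holds for them because $a_{i_p}\ge x_p$. The resource $j_p$ is
saturated. A route $k\in G_{j_p}$ either equals $i_q$ with $q\le p$, and then
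$a_k\le a_{i_p}$, or lies off the chain, and then
$h_k(a_k)=w_k=h_k(a_{i_p})$. Thus (B2) holds.

By Lemma \ref{l.block}, $U_{i_p}(h,c)\wedge0=a_{i_p}<0$. Hence
$U_{i_p}(h,c)=a_{i_p}$ and $Y_{i_p}(h,c)=y_{i_p}$.
\end{proof}

\end{document}
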